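# Choosing Bridge Sensors and Penalties in *Ad Hoc* WSNs: Sharp Worst-Case Convergence Times for Ill-Conditioned Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—The distributed maximum likelihood estimator of Schizas, Ribeiro and Giannakis has two design parameters: a set of bridge sensors, and one penalty per sensor. We ask how fast it converges when both are chosen optimally. Networks have ideal links, at most $J$ sensors and diameter at most $D$, where $11\le D<J$. Local costs are smooth and strongly convex, with condition number $\kappa\ge JD$. Under the original definition of a bridge set, the best design on the worst network has time constant $\Theta(\sqrt{\kappa JD})$, even among unit-disk networks. This order is already attainable with every sensor a bridge. That definition, however, contains a covering condition that consensus does not require. Without it, the worst-case time constant is $\Theta(D\sqrt\kappa)$ on unit-disk networks and $\Theta((D+(JD)^{1/4})\sqrt\kappa)$ on arbitrary networks. The upper bounds come from polynomial-time constructions. For every $\kappa\ge1$ they persist if the iterates are periodically averaged, while the lower bounds persist as bounds on the accumulated error.**

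***Index Terms*—Alternating-direction method of multipliers (ADMM), bridge sensors, distributed estimation, dominating sets, wireless sensor networks (WSNs).**

## I. Introduction

Sensors in an *ad hoc* WSN spend energy in every round of communication, so the cost of a distributed estimator depends on how many rounds it needs. The distributed maximum likelihood estimator (D-MLE) of [12] applies ADMM to a formulation in which selected *bridge* sensors enforce agreement among all their neighbors. Each of the $J$ sensors also carries its own penalty coefficient. In [12], bridges are presented as a means of exchanging communication cost for robustness, and the $J$ penalties as a means of adjusting speed. How much speed the two can deliver together was left undetermined.

Linear rates of decentralized ADMM on a given graph or hypergraph were obtained in [13], [5], [8] and [7]. The hybrid ADMM of [7], whose local fusion centers generalize bridges, shows that their placement matters, but its rate bound applies to a placement already chosen. Penalties attached to individual links were studied in [16] and [6]. They were recently optimized jointly with communication trees, for separable quadratic problems, in [14]. The closest extremal result concerns the fastest mixing Markov process of [15]. Every connected graph of diameter $D$ has edge weights with average weighted degree at most one and Laplacian gap at least $1/(16D^2)$ [10, Th. C].

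The constructions in [10] and [14] suppress unwanted links, which D-MLE cannot do. A bridge is coupled to all its neighbors, and a sensor applies the same penalty to all its bridges. A sensor that needs a large penalty on one link therefore pays for it on every link.

Here, we determine the worst-case effect of this restriction. We consider the *covering* bridge sets defined in [12], and the larger class of *connecting* sets, which are exactly those that enforce consensus. Assume ideal links and smooth, strongly convex local costs with condition number $\kappa\ge JD$. For $11\le D<J$, Table I gives the time constant of the best design on the worst network with at most $J$ sensors and diameter at most $D$.

**TABLE I.** Worst-case time constant divided by $\sqrt\kappa$, up to absolute constants

| Bridge sets allowed | Unit-disk networks | Arbitrary networks |
|---|---|---|
| Every sensor a bridge | $\sqrt{JD}$ | $\sqrt{JD}$ |
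| Covering sets [12, Def. 1] | $\sqrt{JD}$ | $\sqrt{JD}$ |
| Connecting sets | $D$ | $D+(JD)^{1/4}$ |

Thus, selecting bridges under the original definition does not improve the worst-case order. Without the covering condition, the factor $\sqrt{JD}$ is replaced by its square root, or by $D$ if that is larger. The main construction is the one attaining $D+(JD)^{1/4}$ on every network.

Section II states the problem. Section III reduces it to a question about routes in a graph. Covering sets are treated in Section IV and connecting sets in Section V. Section VI lists what remains open.

## II. Preliminaries and Problem Statement

The network is an undirected graph on a set $\mathcal V$ of $J\ge2$ sensors. As in [12, Remark 3], the neighborhood $\mathcal N_j$ contains $j$ itself. For $\mathcal A\subseteq\mathcal V$, write $\mathcal N[\mathcal A]:=\bigcup_{j\in\mathcal A}\mathcal N_j$. In a *unit-disk* network the sensors are points of the plane, adjacent when their distance is at most one.

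Sensor $j$ holds a negative log-likelihood $f_j:\mathbb R^p\to\mathbb R$, and the network seeks $\hat{\mathbf s}:=\arg\min_{\mathbf s}\sum_jf_j(\mathbf s)$. We assume that:

(a1) the graph is connected and its links are ideal;

(a2) every $f_j$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

The condition number is $\kappa:=L/\mu$. Assumption (a2) is stronger than the log-concavity required in [12].

Given a bridge set $\mathcal B\subseteq\mathcal V$, let $\mathcal B_j:=\mathcal B\cap\mathcal N_j$ and $\beta_j:=|\mathcal B_j|$. D-MLE minimizes $\sum_jf_j(\mathbf s_j)$ subject to

$$\mathbf s_j=\bar{\mathbf s}_b,\qquad b\in\mathcal B,\ j\in\mathcal N_b. \tag{1}$$

With penalties $c_j>0$, its recursions are [12, eqs. (7)–(9)]

$$\mathbf v_j^b(k)=\mathbf v_j^b(k-1)+c_j[\mathbf s_j(k)-\bar{\mathbf s}_b(k)] \tag{2}$$

$$\mathbf s_j(k+1)=\arg\min_{\mathbf s}\Big[f_j(\mathbf s)+\sum_{b\in\mathcal B_j}\Big(\mathbf v_j^b(k)^T\mathbf s+\frac{c_j}{2}\|\mathbf s-\bar{\mathbf s}_b(k)\|^2\Big)\Big] \tag{3}$$

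$$\bar{\mathbf s}_b(k+1)=\frac{\sum_{j\in\mathcal N_b}[\mathbf v_j^b(k)+c_j\mathbf s_j(k+1)]}{\sum_{j\in\mathcal N_b}c_j}. \tag{4}$$

*Definition 1:* The set $\mathcal B$ is

(a) *covering* if $\mathcal B_i\cap\mathcal B_j\neq\emptyset$ for every edge $\{i,j\}$;

(b) *connecting* if the edges having an endpoint in $\mathcal B$ form a connected graph on all of $\mathcal V$.

Covering sets are the bridge sets of [12, Def. 1]. Connecting sets are known in graph theory as weakly connected dominating sets [4]. The next lemma specializes the connectivity conditions used in [5] and [6].

*Lemma 1:* The constraints (1) force $\mathbf s_1=\dots=\mathbf s_J$ if and only if $\mathcal B$ is connecting. Under (a1), every covering set is connecting.

*Proof:* Since $b\in\mathcal N_b$, the constraints say that $\bar{\mathbf s}_b=\mathbf s_b$ and that estimates agree across every edge incident to $b$. This gives the first claim. If $\mathcal B$ is covering, the ends of any edge are joined by at most two such edges, which gives the second. □

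*Remark 1:* Two adjacent sensors of a four-cycle form a connecting set that is not covering. Hence the "only if" part of [12, Prop. 1] does not hold. Its "if" part is unaffected.

A *design* $(\mathcal B,\mathbf c)$ consists of a connecting set and positive penalties. It may depend on the network and on $\mu$ and $L$. Let $\mathbf e(k)$ stack the errors $\mathbf s_j(k)-\hat{\mathbf s}$. The *time constant* of a design is

$$T:=\frac1{1-\rho},\qquad \rho:=\sup\ \limsup_{k\to\infty}\|\mathbf e(k)\|^{1/k},$$

where the supremum is over all initial values and all costs obeying (a2). Our problem is to find how small $T$ can be made with covering sets, and with connecting sets.

## III. Convergence Time of a Given Design

### A. The Design Index

Define the Laplacian $\mathbf Q\in\mathbb R^{J\times J}$ of a design by

$$\mathbf x^T\mathbf Q\mathbf x:=\min_{\mathbf y\in\mathbb R^{\mathcal B}}\ \sum_{j}\sum_{b\in\mathcal B_j}c_j(x_j-y_b)^2. \tag{5}$$

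By Lemma 1, its kernel consists of the constant vectors. Let $\lambda>0$ be its second smallest eigenvalue, and set

$$d_j:=c_j\beta_j,\qquad \bar d:=\frac1J\sum_jd_j,\qquad \chi:=\frac{\bar d}{\lambda}.$$

Finally, let $\tau$ be the least number such that

$$\sum_jd_j(x_j-\bar x)^2\le\tau\,\mathbf x^T\mathbf Q\mathbf x\quad\text{for all }\mathbf x, \tag{6}$$

where $\bar x$ is the unweighted mean of $\mathbf x$. Multiplying all penalties by a common factor changes neither $\chi$ nor $\tau$.

*Proposition 1:* Assume (a1) and (a2), and let $M:=(1+1/\kappa)\max\{\bar d/\mu,\ L/\lambda\}$. Every design satisfies

(i) $T\le M+2\tau+2$;

(ii) $T\ge\sqrt{\kappa\chi}/(1+6J/\kappa)$, provided that $\kappa\ge8J$.

*Proof:* See Appendix A.

Call the penalties *balanced* if they are scaled so that $\bar d\lambda=\mu L$. Then $M=(1+1/\kappa)\sqrt{\kappa\chi}$. Consequently, on each fixed network and for each class of bridge sets, $\inf T/\sqrt\kappa\to\inf\sqrt\chi$ as $\kappa\to\infty$.

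Part (i) follows the usual energy argument for ADMM [13], [7]. We arrange it so that the leading term involves the average of the $d_j$, because the penalties below are very uneven.

The index $\chi$ is also informative for small $\kappa$. By *restarts of period $k_0$* we mean that, after every $k_0$ iterations, each $\bar{\mathbf s}_b$ and $\mathbf v_j^b$ is replaced by its average over those iterations. This device, studied for primal-dual methods in [2], requires no extra communication.

*Proposition 2:* Assume (a1) and (a2) with any $\kappa\ge1$. Fix a design, and start from $\bar{\mathbf s}_b(0)=\mathbf v_j^b(0)=\mathbf 0$.

(i) With restarts of period $k_0\ge8M+8\sqrt\tau$, for all integers $m\ge0$ and $k>mk_0$,

$$\|\mathbf e(k)\|^2\le\frac{4^{-m}}{2\mu}\Big(J\bar d\,\|\hat{\mathbf s}\|^2+\frac1\lambda\sum_j\|\nabla f_j(\hat{\mathbf s})\|^2\Big).$$

(ii) There are scalar Gaussian costs $f_j(s)=q(s-x_j)^2/2$, with $q\in\{\mu,L\}$ and $\mathbf x\ne\mathbf0$, such that, with or without restarts,

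$$\sum_{k\ge1}\|\mathbf e(k)\|\ge\sqrt{\kappa\chi}\,\|\mathbf x\|.$$

*Proof:* See Appendix B.

### B. Penalties From Routes

*Definition 2:* The set $\mathcal B$ has *routes of cost $R$* if there is a root $o\in\mathcal V$ and, for every $j$, a path $\gamma_j$ from $j$ to $o$ such that each edge of $\gamma_j$ has an endpoint in $\mathcal B$ and

$$\sum_{i\in\gamma_j}\sqrt{\beta_i}\le R.$$

Such a set is connecting. It suffices to exhibit walks, since erasing loops cannot increase the cost. The next lemma adapts the canonical-path method of [3] and the path-counting weights of [10] to per-sensor penalties.

*Lemma 2:* Suppose $\mathcal B$ has routes of cost $R$, and let $\omega_i$ be the number of routes containing $i$. Penalties proportional to $\omega_i/\sqrt{\beta_i}$ give $\chi\le4R^2$ and $\tau\le16R^2$.

*Proof:* See Appendix C.

Once these penalties are balanced, Proposition 1 yields

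$$T\le4R\sqrt\kappa+32R^2+2, \tag{7}$$

and Proposition 2(i) applies with $k_0=\lceil64R\sqrt\kappa\rceil$. It remains to choose bridges that admit cheap routes.

## IV. Covering Bridge Sets

The simplest covering set is $\mathcal V$ itself. In the worst case, no other covering set improves on it by more than a constant factor.

*Proposition 3:*

(i) On every connected network with $J$ sensors and diameter at most $D$, the set $\mathcal B=\mathcal V$ has routes of cost $\sqrt{6JD}$.

(ii) For integers $11\le D<J$, there is a unit-disk network with at most $J$ sensors and diameter at most $D$ on which every covering set, with any penalties, has $\chi\ge JD/12000$.

*Proof:* See Appendix D.

The network in (ii) is a chain of cells, each consisting of two cliques joined by a matching. Covering the matching fills one of the two cliques with bridges, and all traffic along the chain must cross that clique. A connecting set needs to serve only one edge of each matching.

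## V. Connecting Bridge Sets

### A. Unit-Disk Networks

In the plane, a maximal independent set with a few connectors gives short routes and few bridges per neighborhood. This is a standard backbone construction; see, e.g., [1]. With the penalties of Lemma 2, it attains the optimal worst-case order.

*Proposition 4:*

(i) Every connected unit-disk network of diameter at most $D$ has a connecting set with $\beta_j\le50$ for all $j$ and routes of cost $36D$.

(ii) On the path with $D+1$ sensors, every design has $\chi\ge D^2/12$.

*Proof:* See Appendix E.

### B. Arbitrary Networks

In general, large values of $\beta_j$ cannot be avoided. We arrange instead that every route meets only a bounded number of the largest ones.

Consider a connected network of diameter at most $D$, and fix a root $o$. The *level* of a sensor is its distance from $o$. Give each sensor other than $o$ a *parent* among its neighbors on the preceding level.

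*Lemma 3:* Let $o\in\mathcal Z\subseteq\mathcal V$. One can construct a walk from each member of $\mathcal Z$ to $o$, with each entry labeled *regular* or *detour*, so that the following holds. If $\mathcal K$ and $\mathcal X$ are the sets of sensors occurring as regular and as detour entries, then:

(a) $|\mathcal N_i\cap\mathcal K|\le3$ for all $i$, and $|\mathcal X|\le2(|\mathcal Z|-1)$;

(b) each walk has at most $D+1$ regular entries, at most $2\min\{D,\log_2|\mathcal Z|\}$ detour entries, and at most 15 entries in any $\mathcal N_i$;

(c) there is an auxiliary tree on $\mathcal K$, rooted at $o$, in which the regular entries of each walk form a path to the root.

*Proof:* See Appendix F.

Algorithm 1 applies this lemma twice.

---

**Algorithm 1: Bridge Selection**

Set $t:=\max\{D,\sqrt{J/D}\}$.

1. From each $j$, follow parents until the sum of $|\mathcal N_i|$ over the sensors visited is at least $3t$, or until $o$ is reached. Call this path $\Pi_j$, and call it *long* if the sum is at least $3t$. Choose a maximal family of long paths whose sets $\mathcal N[\Pi_j]$ are pairwise disjoint. Let $\mathcal Z_1$ consist of their last sensors and $o$.
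2. Apply Lemma 3 to $\mathcal Z_1$, obtaining $\mathcal K_1$ and $\mathcal X_1$.
3. Give each $i\in\mathcal K_1$ the *load* $|\mathcal N_i\cap\mathcal X_1|$. Scan the tree on $\mathcal K_1$ from the leaves to the root. Whenever the remaining subtree at $i$ has total load above $t$, *mark* $i$ and remove that subtree from the scan.
4. Give the sensors in $\mathcal X_1$ *weight* $1+t$ and all others weight $1$. Start with $\mathcal H=\emptyset$. While some $\mathcal N_i\setminus\mathcal N[\mathcal H]$ has weight above $J/t$, add $i$ to $\mathcal H$.
5. Let $\mathcal Z_2$ consist of the marked sensors, $\mathcal H$ and $o$. Apply Lemma 3 to $\mathcal Z_2$, obtaining $\mathcal K_2$ and $\mathcal X_2$.
6. Output $\mathcal B:=\mathcal C_0\cup\mathcal C_1\cup\mathcal C_2$, where

$$\mathcal C_2:=\mathcal K_2\cup\mathcal X_2,\qquad \mathcal C_1:=(\mathcal K_1\cup\mathcal X_1)\setminus\mathcal N[\mathcal C_2],\qquad \mathcal C_0:=\mathcal V\setminus\mathcal N[\mathcal C_1\cup\mathcal C_2].$$

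---

No edge joins two different classes $\mathcal C_0,\mathcal C_1,\mathcal C_2$. A route visits them in this order, and while inside one class it is unaffected by the bridges of the others.

*Proposition 5:*

(i) On every connected network with $J$ sensors and diameter at most $D$, Algorithm 1 finds in polynomial time a connecting set with routes of cost

$$R=80\max\{D,(JD)^{1/4}\}.$$

(ii) For integers $11\le D<J$, there is a tree with at most $J$ sensors and diameter at most $D$ on which every design has $\chi\ge\sqrt{JD}/2560$.

*Proof:* See Appendix G.

### C. Comparison

*Corollary 1:* Assume (a1), (a2), $11\le D<J$ and $\kappa\ge JD$. For each entry of Table I, take the infimum of $T/\sqrt\kappa$ over the allowed designs, and then the maximum over the indicated networks with at most $J$ sensors and diameter at most $D$. The result lies between two absolute positive multiples of that entry.

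*Proof:* Each cost $R$ in Propositions 3–5 is $O(\sqrt{JD})$, and hence $O(\sqrt\kappa)$. So (7) gives $T=O(R\sqrt\kappa)$. Since $\kappa\ge8J$, Proposition 1(ii) gives $T\ge\sqrt{\kappa\chi}/2$. Now apply part (ii) of Propositions 3–5, noting that a path is a unit-disk network. □

*Remark 2:* By Proposition 2, Table I has a counterpart for every $\kappa\ge1$, including the sample mean ($\kappa=1$). With restarts, the designs above halve the bound on $\|\mathbf e(k)\|$ in $O(\sqrt\kappa)$ times the tabulated number of iterations. On the extremal networks, every allowed design has worst-case accumulated relative error of at least that order.

*Remark 3:* With freely chosen edge weights, the analogue of $\chi$ can always be made at most $16D^2$ [10]. Bridges and $J$ penalties match this order on all networks precisely when $D=\Omega(J^{1/3})$. For bounded $D$, they can lose a factor of order $\sqrt J$ in $\chi$. The loss already occurs on trees, where covering and connecting sets coincide.

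## VI. Concluding Remarks

For ideal links and smooth, strongly convex costs with $\kappa\ge JD$, we determined the worst-case order of the time constant of an optimally designed D-MLE. The covering condition, although unnecessary for consensus, can slow the algorithm by a factor of order $\sqrt{J/D}$ on a unit-disk network. Without it, the remaining cost of having one penalty per sensor is the term $(JD)^{1/4}$.

Our constructions use the topology at start-up. They are optimal in the worst case, not necessarily on each individual network. We have not determined the worst-case time constant without restarts for all $\kappa<JD$, nor the effect of uneven penalties on the steady-state error under link noise. Finally, a covering set remains covering when non-bridge sensors fail, whereas a connecting set need not remain connecting.

## Appendix

### A. Proof of Proposition 1

Consider arrays $\mathbf z=(\mathbf z_{jb})$ indexed by the pairs $b\in\mathcal B$, $j\in\mathcal N_b$. Give them the inner product $\langle\mathbf z,\mathbf z'\rangle:=\sum c_j\mathbf z_{jb}^T\mathbf z'_{jb}$, with norm $|\cdot|$. Let $(\mathbf S\mathbf x)_{jb}:=\mathbf x_j$, and let $\mathbf P$ be the orthogonal projection onto arrays that depend only on $b$. With $\mathbf S^*$ the adjoint of $\mathbf S$,

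$$\mathbf S^*\mathbf S=\boldsymbol\Delta:=\mathrm{diag}(d_j),\qquad \mathbf S^*(\mathbf I-\mathbf P)\mathbf S=\mathbf Q,$$

where these matrices act on each of the $p$ coordinates separately.

Put $\mathbf u_{jb}:=\mathbf v_j^b/c_j$, regard $\bar{\mathbf s}$ as an array, and let $\nabla f$ stack the local gradients. With $+$ denoting the next iterate, (2)–(4) read

$$\nabla f(\mathbf s^+)+\mathbf S^*(\mathbf u+\mathbf S\mathbf s^+-\bar{\mathbf s})=\mathbf0,\qquad \bar{\mathbf s}^+=\mathbf P(\mathbf u+\mathbf S\mathbf s^+),\qquad \mathbf u^+=\mathbf u+\mathbf S\mathbf s^+-\bar{\mathbf s}^+. \tag{8}$$

*Part (i).* After one iteration $\mathbf P\mathbf u=\mathbf0$, so we may assume $\mathbf P\mathbf u(0)=\mathbf0$. Let $\mathcal U$ be the range of $(\mathbf I-\mathbf P)\mathbf S$. Then $\mathbf S^*\mathcal U$ is the range of $\mathbf Q$, which consists of the vectors whose $J$ blocks sum to zero. Both $\mathbf S^*\mathbf u(0)$ and $\nabla f(\hat{\mathbf s})$ are such vectors. Hence some $\mathbf u^\star\in\mathbf u(0)+\mathcal U$ satisfies $\mathbf S^*\mathbf u^\star=-\nabla f(\hat{\mathbf s})$.

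Define $\mathbf a:=\bar{\mathbf s}-\hat{\mathbf s}$ and $\mathbf w:=\mathbf u-\mathbf u^\star$. Let $\mathbf e$ be the error of $\mathbf s^+$, and let $\mathbf g:=\nabla f(\mathbf s^+)-\nabla f(\hat{\mathbf s})$. Writing $\delta$ for the increment over one iteration, (8) becomes

$$\mathbf g=-\mathbf S^*(\mathbf w^++\delta\mathbf a),\qquad \mathbf a^+=\mathbf P\mathbf S\mathbf e,\qquad \delta\mathbf w=(\mathbf I-\mathbf P)\mathbf S\mathbf e. \tag{9}$$

In particular $\mathbf w$ stays in $\mathcal U$, which is orthogonal to the range of $\mathbf P$. For $\mathbf z:=\mathbf a+\mathbf w$, (9) gives $\mathbf g^T\mathbf e=-\langle\mathbf z^+,\delta\mathbf z\rangle$, that is,

$$|\mathbf z|^2-|\mathbf z^+|^2=2\mathbf g^T\mathbf e+|\delta\mathbf z|^2. \tag{10}$$

Split $\mathbf e$ into its mean and the remainder. Since $\mathbf e^T\mathbf Q\mathbf e=|\delta\mathbf w|^2$, (6) yields

$$|\mathbf a^+|\le|\mathbf S\mathbf e|\le\sqrt{\bar d}\,\|\mathbf e\|+\sqrt\tau\,|\delta\mathbf w|.$$

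Next, write $\mathbf w^+=(\mathbf I-\mathbf P)\mathbf S\mathbf x$ with $\mathbf x$ of mean zero. Then $\mathbf x^T\mathbf Q\mathbf x=|\mathbf w^+|^2$, and

$$|\mathbf w^+|^2=\mathbf x^T\mathbf S^*\mathbf w^+=-\mathbf x^T\mathbf g-\langle\mathbf S\mathbf x,\delta\mathbf a\rangle\le|\mathbf w^+|\big(\|\mathbf g\|/\sqrt\lambda+\sqrt\tau\,|\delta\mathbf a|\big).$$

By Minkowski's inequality, these two bounds give

$$|\mathbf z^+|\le\big(\bar d\|\mathbf e\|^2+\|\mathbf g\|^2/\lambda\big)^{1/2}+\sqrt\tau\,|\delta\mathbf z|. \tag{11}$$

Under (a2), $(\mu+L)\mathbf g^T\mathbf e\ge\mu L\|\mathbf e\|^2+\|\mathbf g\|^2$ [9, Th. 2.1.12]. Therefore

$$\bar d\|\mathbf e\|^2+\|\mathbf g\|^2/\lambda\le M\,\mathbf g^T\mathbf e. \tag{12}$$

Combining (10)–(12) with the Cauchy–Schwarz inequality, we get

$$|\mathbf z^+|^2\le(M/2+\tau)\big(|\mathbf z|^2-|\mathbf z^+|^2\big).$$

It follows that $|\mathbf z^+|\le[1-(M+2\tau+2)^{-1}]\,|\mathbf z|$. Since $2\mu\|\mathbf e\|^2\le2\mathbf g^T\mathbf e\le|\mathbf z|^2$, part (i) is proved.

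*Part (ii).* For $0<r<r_0:=\min\{1-\rho,1/2\}$, define the symmetric matrix

$$\mathbf A(r):=\frac{r^2\boldsymbol\Delta+(1-2r)\mathbf Q}{\mu r(1-r)}.$$

Suppose $\mathbf A(r)\mathbf x=(q/\mu)\mathbf x$ with $\mathbf x\neq\mathbf0$ and $q\in[\mu,L]$. Take $f_j(\mathbf s)=q\|\mathbf s\|^2/2$ and work in one coordinate. Direct substitution shows that

$$\mathbf s(k)=(1-r)^k\mathbf x,\qquad \bar{\mathbf s}(k)=\mathbf P\mathbf S\mathbf s(k),\qquad \mathbf u(k)=-\frac{1-r}{r}(\mathbf I-\mathbf P)\mathbf S\mathbf s(k)$$

solves (8). This contradicts $1-r>\rho$. Hence $\mathbf A(r)$ has no eigenvalue in $[1,\kappa]$, and $(\mathbf A-\mathbf I)(\mathbf A-\kappa\mathbf I)$ is positive definite.

Let $\alpha:=r\bar d/(\mu(1-r))$. We have $\mathbf 1^T\mathbf A\mathbf 1=J\alpha$ and $\|\mathbf A\mathbf 1\|^2\le J^2\alpha^2$, so

$$J\alpha^2-(1+\kappa)\alpha+\kappa>0.$$

The left side is negative at $\alpha=1+4J/\kappa\le3/2$. As $\alpha$ is continuous in $r$ and tends to zero with $r$, we conclude that $\alpha<1+4J/\kappa$ throughout $(0,r_0)$.

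The second smallest eigenvalue of $\mathbf A(r)$ tends to infinity as $r\to0$. By continuity, it exceeds $\kappa$ throughout $(0,r_0)$. By Weyl's inequality, it is at most $\lambda/(\mu r(1-r))+J\alpha$. Thus $\lambda/(\mu r(1-r))>\kappa-2J$. Dividing the bound on $\alpha$ by this one gives

$$r^2\chi<\frac{1+4J/\kappa}{\kappa-2J}\le\frac{(1+6J/\kappa)^2}{\kappa}.$$

Hence $r_0\le(1+6J/\kappa)/\sqrt{\kappa\chi}$. Finally,

$$(J-1)\lambda\le\mathrm{tr}\,\mathbf Q=J\bar d-\sum_{b\in\mathcal B}\frac{\sum_{j\in\mathcal N_b}c_j^2}{\sum_{j\in\mathcal N_b}c_j}\le(J-1)\bar d,$$

so $\chi\ge1$. Since $\kappa\ge8J\ge16$, the bound on $r_0$ is below $1/2$. Therefore $r_0=1-\rho$. □

### B. Proof of Proposition 2

*Part (i).* Inequality (11) was derived from the linear relations (9) and the subspaces containing $\mathbf a$ and $\mathbf w$. It therefore holds for averages over a period.

Let $\mathbf z_0$ be the state at the start of the period. By (10), the average of $\mathbf g^T\mathbf e$ is at most $|\mathbf z_0|^2/(2k_0)$. The increments $\delta\mathbf z$ telescope, so their average has norm at most $2|\mathbf z_0|/k_0$. By (11), (12) and convexity of the squared norm, the averaged state has norm at most

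$$\Big(\sqrt{M/(2k_0)}+2\sqrt\tau/k_0\Big)|\mathbf z_0|\le|\mathbf z_0|/2.$$

Since $\mathbf u(0)=\mathbf 0$, we have $\mathbf u^\star\in\mathcal U$, and so $|\mathbf u^\star|^2\le\|\nabla f(\hat{\mathbf s})\|^2/\lambda$. The claim follows from $|\mathbf z(0)|^2=J\bar d\|\hat{\mathbf s}\|^2+|\mathbf u^\star|^2$ and $2\mu\|\mathbf e\|^2\le|\mathbf z|^2$.

*Part (ii).* Each iteration contracts $|\mathbf z|$, so $\mathbf z\to\mathbf0$ with or without restarts. Let $F$ be a linear functional of $(\bar{\mathbf s},\mathbf u)$. It starts at zero, and a restart replaces it by an average of earlier values. Its limit is therefore at most the sum of $|\delta F|$ over the ordinary iterations.

First take $q=\mu$, $\mathbf x=\mathbf1$ and $F=\langle\mathbf S\mathbf1,\bar{\mathbf s}\rangle$. Then $F\to J\bar d$, and (9) gives $\delta F=-\mu\mathbf1^T\mathbf e$. Hence $\sum_k\|\mathbf e(k)\|\ge(\bar d/\mu)\|\mathbf x\|$.

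Next take $q=L$, $\mathbf Q\mathbf x=\lambda\mathbf x$ and $F=\langle\mathbf S\mathbf x,\mathbf u\rangle$. Then $\hat s=0$, $F\to L\|\mathbf x\|^2$ and $\delta F=\lambda\mathbf x^T\mathbf e$. Hence $\sum_k\|\mathbf e(k)\|\ge(L/\lambda)\|\mathbf x\|$.

The larger of $\bar d/\mu$ and $L/\lambda$ is at least their geometric mean, which is $\sqrt{\kappa\chi}$. □

### C. Proof of Lemma 2

Take $c_i=\omega_i/\sqrt{\beta_i}$. Then

$$J\bar d=\sum_j\sum_{i\in\gamma_j}\sqrt{\beta_i}\le JR.$$

Given $\mathbf x$, let $\mathbf y$ attain the minimum in (5), and set $Y_i:=[\sum_{b\in\mathcal B_i}(x_i-y_b)^2]^{1/2}$. The ends of a route edge $\{i,i'\}$ share a bridge, so $|x_i-x_{i'}|\le Y_i+Y_{i'}$. For every $l\in\gamma_j$, the Cauchy–Schwarz inequality gives

$$(x_l-x_o)^2\le4\Big(\sum_{i\in\gamma_j}Y_i\Big)^2\le4R\sum_{i\in\gamma_j}\frac{Y_i^2}{\sqrt{\beta_i}}=:m_j.$$

Moreover, $\sum_jm_j=4R\,\mathbf x^T\mathbf Q\mathbf x$. Taking $l=j$ shows that

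$$\sum_j(x_j-\bar x)^2\le\sum_j(x_j-x_o)^2\le4R\,\mathbf x^T\mathbf Q\mathbf x.$$

Thus $\lambda\ge1/(4R)$ and $\chi\le4R^2$.

For $\tau$, note that

$$\sum_ld_l(x_l-x_o)^2=\sum_j\sum_{l\in\gamma_j}\sqrt{\beta_l}\,(x_l-x_o)^2\le R\sum_jm_j,$$

$$J\bar d\,(\bar x-x_o)^2\le R\sum_j(x_j-x_o)^2\le R\sum_jm_j.$$

Hence $\sum_ld_l(x_l-\bar x)^2\le4R\sum_jm_j=16R^2\,\mathbf x^T\mathbf Q\mathbf x$. □

### D. Proof of Proposition 3

*Part (i).* Use shortest paths to any root. Each sensor lies in $\mathcal N_i$ for at most three sensors $i$ of a shortest path, so $\sum_{i\in\gamma_j}|\mathcal N_i|\le3J$. By the Cauchy–Schwarz inequality, the cost is at most $\sqrt{3J(D+1)}\le\sqrt{6JD}$.

*Part (ii).* Let $h:=\lfloor(D+1)/4\rfloor$ and $n:=\lfloor J/(2h)\rfloor-1$. Then $h\ge\max\{3,D/5\}$. Since $J\ge4h$, we also have $n\ge J/(6h)$.

Take $2h$ cliques, each consisting of a *port* and $n$ other sensors. Cliques $2g-1$ and $2g$ are the left and right halves of *cell* $g$. Join their non-port sensors by a perfect matching. For $g<h$, join the right port of cell $g$ to the left port of cell $g+1$. This network has $J_0=2h(n+1)\le J$ sensors and diameter at most $4h-1\le D$.

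To realize it as a unit-disk network, place clique $l$ on the segment $\{l\}\times[0,1]$. Give two sensors of consecutive cliques the same ordinate exactly when they are to be joined. This is possible because each sensor has at most one edge leaving its clique.

The ends $i,j$ of a matching edge satisfy $\mathcal N_i\cap\mathcal N_j=\{i,j\}$, so a covering set contains one of them. Each cell thus has a clique containing at least $n/2$ bridges. Choose one such clique per cell and call it *crowded*. All its sensors have $\beta_j\ge n/2$.

We now choose $\mathbf x$ and $\mathbf y$ in (5). In cell $g$, set $y=g-1$ at the left port and $y=g$ at the right port, whenever these are bridges. Set every $x_j$, and every other $y_b$ of the cell, equal to $g$ if the left clique is crowded and to $g-1$ otherwise.

If the left clique is crowded, a sensor of cell $g$ can disagree only with the left port of cell $g$ or the right port of cell $g-1$. Only sensors of the left clique have these in their neighborhoods. The other case is symmetric. So only sensors of crowded cliques contribute to (5), each at most $2c_j$. Therefore

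$$\mathbf x^T\mathbf Q\mathbf x\le4J_0\bar d/n.$$

On cell $g$, the entries of $\mathbf x$ are within $1/2$ of $g-1/2$. The standard deviation of the entries of $\mathbf x$ is thus at least $\sqrt{(h^2-1)/12}-1/2\ge h/10$. Hence $\lambda J_0h^2/100\le4J_0\bar d/n$, and

$$\chi\ge nh^2/400\ge JD/12000.\qquad\square$$

### E. Proof of Proposition 4

*Part (i).* Choose a maximal independent set, and call its members *heads*. Assign each other sensor to an adjacent head, forming clusters. Contracting the clusters gives a graph of diameter at most $D$. Take a breadth-first tree of that graph, and let $o$ be the head of the root cluster.

For every other cluster, choose an edge to its parent cluster, and call the endpoint in the child cluster a *connector*. Let $\mathcal B$ consist of the heads and the connectors. Each head reaches its parent head in at most three edges, all with an endpoint in $\mathcal B$. Routes therefore have at most $3D+2\le5D$ sensors.

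A bridge in $\mathcal N_j$ belongs to a cluster whose head is within Euclidean distance 2 of $j$. Disks of radius $1/2$ around the heads are disjoint, so there are at most 25 such heads. Each cluster contains at most two bridges. Thus $\beta_j\le50$, and the cost is at most $5\sqrt{50}\,D\le36D$.

*Part (ii).* Number the sensors along the path, and take $x_j=j$ and $y_b=b$ in (5). Then $\mathbf x^T\mathbf Q\mathbf x\le(D+1)\bar d$, while $\sum_j(x_j-\bar x)^2\ge(D+1)D^2/12$. □

### F. Proof of Lemma 3

Place a token on each member of $\mathcal Z$. Tokens that have met move together as a *group*. Process the levels from the deepest to level zero.

At level $\ell$, scan the occupied sensors in nonincreasing order of the group sizes at the start of this stage. *Accept* a sensor unless it is within two hops of a sensor already accepted on this level. Otherwise *reject* it, and move its group to such an accepted sensor along a path of length at most two. Groups merge only at the end of this path. When the scan ends and $\ell>0$, move each group on this level to the parent of its sensor.

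The walks are the trajectories of the tokens. Accepted sensors are the regular entries. Rejected sensors and the midpoints of the short paths are the detour entries.

(a) Accepted sensors on one level are at least three hops apart, and $\mathcal N_i$ meets at most three levels. Hence $|\mathcal N_i\cap\mathcal K|\le3$. Each rejection merges two groups, so there are at most $|\mathcal Z|-1$ rejections. Each adds at most two sensors to $\mathcal X$.

(b) In each stage a token has one regular entry and at most one rejection, and there is no rejection at level zero. A rejection at least doubles the size of the token's group, so there are at most $\log_2|\mathcal Z|$ of them. Stage $\ell$ contributes at most two entries on level $\ell$, together with at most one midpoint on levels $\ell-1$ to $\ell+1$. A walk therefore has at most five entries per level, and at most 15 in any $\mathcal N_i$.

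(c) All tokens leaving an accepted sensor finish the next stage at the same accepted sensor. Take that sensor as its parent in the auxiliary tree. □

### G. Proof of Proposition 5

*Part (i).* Put $W:=\sqrt{Dt}=\max\{D,(JD)^{1/4}\}$. The choice of $t$ gives

$$D\le t,\qquad J\le Dt^2\le t^3.$$

We first bound the sets built by Algorithm 1.

A long path is a shortest path, so $|\mathcal N[\Pi_j]|\ge t$. Hence $|\mathcal Z_1|-1\le J/t$ and $|\mathcal X_1|\le2J/t$.

By Lemma 3(a), the total load in Step 3 is at most $3|\mathcal X_1|$. So at most $6J/t^2\le6t$ sensors are marked. A path directed toward the root of the tree on $\mathcal K_1$, with no marked sensor, has load at most $t$. Indeed, it lies in the subtree that remains when its last sensor is scanned.

The total weight in Step 4 is at most $3J$, so $|\mathcal H|\le3t$. Consequently $|\mathcal X_2|\le18t$. Since $\mathcal H\subseteq\mathcal C_2$, the stopping rule of Step 4 gives, for all $i$,

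$$|\mathcal N_i\setminus\mathcal N[\mathcal C_2]|\le J/t\le Dt,\qquad |(\mathcal N_i\cap\mathcal X_1)\setminus\mathcal N[\mathcal C_2]|\le J/t^2\le D. \tag{13}$$

Both $\mathcal C_0$ and $\mathcal C_1$ avoid $\mathcal N[\mathcal C_2]$. Thus every sensor satisfies

$$\sqrt{\beta_i}\le\sqrt{3+18t+Dt}\le5W. \tag{14}$$

Moreover, no edge joins different classes, so the bridges in the neighborhood of a bridge all lie in its own class.

We now build the route of a sensor $j$ in three legs. We use repeatedly that $m$ entries whose $\beta_i$ sum to at most $\sigma$ cost at most $\sqrt{m\sigma}$.

*Leg 0.* If $\Pi_j$ is not long, follow it to $o$. Otherwise, by maximality, $\mathcal N[\Pi_j]$ meets $\mathcal N[\Pi_l]$ for some chosen path $\Pi_l$. Follow $\Pi_j$ until a sensor of this intersection is within one hop, pass through that sensor to $\Pi_l$, and follow $\Pi_l$ to its end.

In either case the walk ends in $\mathcal Z_1$. Set aside the intermediate sensor and the last sensors of the two long paths, if present. At most $2D$ entries remain, and their values $|\mathcal N_i|$ sum to at most $6t$. By (14), the walk costs at most $\sqrt{12}\,W+15W\le19W$.

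Stop this walk at its first entry in $\mathcal N[\mathcal C_1\cup\mathcal C_2]$. Such an entry exists because $\mathcal Z_1\subseteq\mathcal C_1\cup\mathcal N[\mathcal C_2]$. All earlier entries lie in $\mathcal C_0$. Move, in at most one hop, into $\mathcal C_1\cup\mathcal C_2$. If the sensor reached is in $\mathcal C_2$, skip Leg 1.

*Leg 1.* The current sensor lies on a walk from Step 2. Follow that walk to its first subsequent entry in $\mathcal N[\mathcal C_2]$, which exists because $o\in\mathcal C_2$. The earlier entries of this leg lie in $\mathcal C_1$, and in particular are unmarked.

The regular ones number at most $2D$ and satisfy $\beta_i\le3+|\mathcal N_i\cap\mathcal X_1|$. By Lemma 3(c) and the load bound, their $\beta_i$ sum to at most $6D+t\le7t$. They cost at most $4W$.

The detour entries number at most $2\log_2J\le6\log_2t\le7\sqrt t$. By (13), each has $\beta_i\le3+D\le4D$. They cost at most $14W$.

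The final entry costs at most $5W$ by (14). From it, move into $\mathcal C_2$ in at most one hop.

*Leg 2.* Follow a walk from Step 5 to $o$. It has at most $4D$ entries, all in $\mathcal C_2$, and each satisfies $\beta_i\le3+|\mathcal N_i\cap\mathcal X_2|$. By Lemma 3(b), each member of $\mathcal X_2$ is counted at most 15 times. The $\beta_i$ thus sum to at most $12D+270t\le282t$, and the cost is at most $34W$.

Every edge used leaves or enters a bridge. The total cost is at most $(19+4+14+5+34)W\le80W$. All steps are greedy scans or shortest-path computations, so the running time is polynomial.

*Part (ii).* Let $h:=4\lfloor(D-3)/4\rfloor$, so that $D/2\le h\le D-3$. If $J<3h^3$, then $\sqrt{JD}\le\sqrt3\,D^2$, and the path of Proposition 4(ii) suffices. Otherwise set

$$m:=\big\lfloor\sqrt{J/(3h^3)}\big\rfloor\ge1,\qquad n:=mh^2\ge\tfrac12\sqrt{Jh/3}\ge\sqrt{JD}/5.$$

Take a path of $h$ *hubs*. Attach $m$ *children* to each hub, and $n$ leaves to each child. This tree has $J_0\le3hmn\le J$ sensors and diameter $h+3\le D$. On a tree, a connecting set must contain an endpoint of every edge. Call a hub *crowded* if at least $m/2$ of its children are bridges.

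Suppose first that at least $h/8$ hubs are not crowded. Then at least $hm/16$ children are not bridges. If $i$ is such a child, all its leaves are bridges, so $\beta_i\ge n$. Let $\mathbf x$ be the indicator of $i$ and its leaves, and take $y_b=x_b$ in (5). The only nonzero term couples sensor $i$ to its hub. Hence

$$c_i\ge\mathbf x^T\mathbf Q\mathbf x\ge\lambda\sum_j(x_j-\bar x)^2\ge\lambda n/2.$$

Summing $d_i\ge\lambda n^2/2$ over these children gives $J_0\bar d\ge\lambda hmn^2/32$. Thus $\chi\ge n/96$.

Suppose instead that fewer than $h/8$ hubs are not crowded. Among the hub edges $\{l,l+1\}$ with $h/4\le l\le3h/4$, at least $h/4$ then have both ends crowded. Let $\mathbf x$ increase by one across each of these edges, in the direction of increasing $l$, and be constant across all other edges. Take $y_b=x_b$. Only crowded hubs contribute to (5), each at most $2c_j$, so

$$\mathbf x^T\mathbf Q\mathbf x\le4J_0\bar d/m.$$

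The first $h/4$ hubs with their descendants make up a quarter of the network, and so do the last $h/4$. The vector $\mathbf x$ is constant on each quarter, and the two values differ by at least $h/4$. Hence $\sum_j(x_j-\bar x)^2\ge J_0h^2/128$, and $\chi\ge mh^2/512=n/512$.

In both cases $\chi\ge n/512\ge\sqrt{JD}/2560$. □
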